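# Necessary optimality and maximal deviation of elements in network problems with interval weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Under interval weights, an element is necessarily optimal if every realization of the weights admits an optimal solution containing it. Its maximal deviation is the largest extra cost of forcing it into the solution. Kasperski and Zieliński left open the complexity of necessary optimality for shortest paths in general graphs, for assignments and for $s$–$t$ cuts. We answer all three questions for nonnegative intervals. In an undirected graph with $n$ nodes and $m$ edges, the maximal deviation of an edge in the shortest path problem can be computed exactly in $O(n^3m)$ time. In a digraph, the necessary optimality of an arc can be tested in $O(m+n\log n)$ time, provided that the arc lies on no cycle whose upper bounds are all zero. Without this proviso the test is NP-hard. For assignments, $s$–$t$ cuts and pairs of arc-disjoint paths, necessary optimality is strongly coNP-complete.

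**Keywords:** Interval; Necessary optimality; Deviation; Shortest path; Tree metric; Computational complexity

## 1 Introduction

Suppose that the weights in a combinatorial optimization problem are known only to lie in closed intervals. An element is *possibly optimal* if it belongs to an optimal solution for some choice of the weights, and *necessarily optimal* if it does so for every choice. Kasperski and Zieliński [14] expressed both notions through the *deviation interval* of an element, which is the range of the extra cost caused by insisting on that element. They also showed that, for nondegenerate intervals, some optimal minmax regret solution contains all necessarily optimal elements. These elements can therefore be fixed in advance.

For matroids, each end of the deviation interval is attained at one explicit configuration of the weights [13, 20]. For network problems, the lower end is well understood. Possible optimality is NP-complete for longest paths in acyclic digraphs [4], and for shortest paths, assignments and cuts [14, 15]. It is $\Sigma_2^p$-hard for many NP-hard problems [10], and polynomially decidable for arcs of a shortest path tree [16].

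Much less is known about the upper end. It was studied for project networks in [3], and Fortin, Zieliński, Dubois and Fargier [7] gave polynomial algorithms for acyclic digraphs. This is the closest earlier work. For graphs with cycles, sufficient conditions for fixing an arc appear in [2]. In [14], necessary optimality is stated as open for shortest paths in general graphs, for assignments and for $s$–$t$ cuts. We prove the following.

- **Paths in undirected graphs.** The maximal deviation of an edge is computable in strongly polynomial time, with no restriction on the graph or on the nonnegative intervals (Theorem 1).
- **Paths in digraphs.** Three runs of Dijkstra's algorithm decide necessary optimality, unless the arc lies on a cycle whose upper bounds are all zero (Theorem 2). This exception cannot be removed unless P = NP.
- **Assignments, pairs of arc-disjoint paths, and cuts.** Necessary optimality is strongly coNP-complete (Theorems 3 and 4). For cuts this holds in both directed and undirected graphs.

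The first result is the main one. Even for precise weights, the deviation of an edge is the solution of a disjoint paths problem, and we must maximize this nonconcave function over a box. We show that the task is equivalent to finding a path of minimum diameter in the product of a line and a tree. After locating the center of that path, we are left with two bicriteria path problems. Such problems often have exponentially many nondominated points, but ours have at most $n$.

Section 2 fixes the notation. Section 3 contains the algorithms and the hardness proofs. Section 4 draws the consequences for fuzzy weights.

## 2 Interval combinatorial optimization problem

Let $E$ be a finite set of elements and $\Phi\subseteq 2^E$ a set of feasible solutions. Each element $e$ has an interval $[l_e,u_e]$ with rational bounds $0\le l_e\le u_e$. A *configuration* is a vector $w\in\Gamma=\prod_e[l_e,u_e]$. We write $w(X)$ for the total weight of $X$, and use $l(X)$ and $u(X)$ in the same way. The extreme configuration $w_X^-$ equals $l$ on $X$ and $u$ elsewhere.

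Let $\Phi_f$ be the set of feasible solutions containing $f$. The *deviation* and the *maximal deviation* of $f$ are

$$\delta_f(w)=\min_{Y\in\Phi_f}w(Y)-\min_{X\in\Phi}w(X),\qquad \overline\delta_f=\max_{w\in\Gamma}\delta_f(w).$$

Both are $+\infty$ if $\Phi_f=\emptyset$. Otherwise $\delta_f$ is continuous. The element $f$ is necessarily optimal exactly when $\overline\delta_f=0$. As in [14], NEC $\mathcal P$ denotes this decision problem for an underlying problem $\mathcal P$. The next observation is standard.

**Proposition 1.** *If $\Phi_f\neq\emptyset$, then*

$$\overline\delta_f=\max_{X\in\Phi}\ \min_{Y\in\Phi_f}\big(u(Y\setminus X)-l(X\setminus Y)\big),\tag{1}$$

*and $\overline\delta_f$ is attained at a configuration $w_X^-$.*

*Proof.* We have $\delta_f(w)=\max_X\min_{Y\in\Phi_f}(w(Y)-w(X))$. For fixed $X$, the configuration $w_X^-$ maximizes $w(Y)-w(X)$ for all $Y$ at once. □

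Hence NEC $\mathcal P$ is in coNP whenever $\delta_f(w)$ can be computed in polynomial time.

In SHORTEST PATH, $\Phi$ consists of the paths between two distinct nodes $s$ and $t$. *Paths* are always simple, while *walks* may repeat nodes. We write $P[x,y]$ for the subpath of $P$ between $x$ and $y$, and $d_w$ for distance under $w$. Running times count arithmetic operations and refer to a connected simple input graph with $n$ nodes and $m$ edges. Parallel edges can be handled by subdivision.

## 3 A characterization of necessary optimality of elements

### 3.1 The shortest path problem in undirected graphs

Let $G=(V,E)$ be undirected and let $f=\{a,b\}$. For distinct nodes $x,y$, define

$$c(x,y)=\min\{u(Q): Q \text{ is an } x\text{–}y \text{ path containing } f\}.$$

This value comes from a minimum cost flow problem. Split each node $v$ into an arc $(v^-,v^+)$ of cost $0$. Replace each edge $e=\{v,v'\}\ne f$ by arcs $(v^+,v'^-)$ and $(v'^+,v^-)$ of cost $u_e$. Give all arcs capacity $1$, and put unit supplies at $a^-,b^-$ and unit demands at $x^+,y^+$. An integral flow consists of two node-disjoint paths from $\{a,b\}$ to $\{x,y\}$, together with cycles of nonnegative cost. So the minimum cost is $c(x,y)-u_f$.

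If $c(s,t)=\infty$, then $\overline\delta_f=\infty$. Otherwise, join each of $a$ and $b$ to every other node by a new edge of precise weight $u(E)+1$. This changes neither minimum in $\delta_f(w)$. We may thus assume that $G-f$ is connected and that all values $c(x,y)$ are finite.

For an $s$–$t$ path $P$ in $G-f$, put

$$\operatorname{val}(P)=\min_{x\ne y\in V(P)}\big(c(x,y)-l(P[x,y])\big).$$

**Lemma 1.** *We have $\overline\delta_f=\max\{0,\max_P\operatorname{val}(P)\}$, where $P$ ranges over the $s$–$t$ paths in $G-f$. Moreover, $\delta_f(w_P^-)\ge\operatorname{val}(P)$ for each such $P$.*

*Proof.* Let $Q$ be a path that contains $f$ and has both ends on $P$. Call its *bridge* the subpath that contains $f$, has both ends on $P$, and has no inner node on $P$. The ends of the bridge are distinct, and none of its edges belongs to $P$.

Take $w=w_P^-$ and $Q\in\Phi_f$, with bridge $Q[x,y]$. Then

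$$w(Q[x,y])=u(Q[x,y])\ge c(x,y)\ge w(P[x,y])+\operatorname{val}(P).$$

Replacing the bridge by $P[x,y]$ gives an $s$–$t$ walk of weight at most $w(Q)-\operatorname{val}(P)$. Hence $\delta_f(w)\ge\operatorname{val}(P)$.

Conversely, suppose that $\delta_f(w)=D>0$, and let $P$ be a shortest path under $w$. Then $f\notin P$. Fix distinct nodes $x,y$ of $P$. Let $Q$ attain $c(x,y)$, and let $Q[x',y']$ be its bridge, with $x'$ preceding $y'$ on $Q$. Substituting this bridge for $P[x',y']$ in $P$ gives a path in $\Phi_f$. Therefore $w(Q[x',y'])\ge w(P[x',y'])+D$, and

$$c(x,y)\ge w(Q)\ge d_w(x,x')+d_w(x',y')+D+d_w(y',y)\ge d_w(x,y)+D.$$

Since $d_w(x,y)=w(P[x,y])\ge l(P[x,y])$, we get $\operatorname{val}(P)\ge D$. □

We next describe the structure of $c$. Let $K=1+2\max_{x\ne y}c(x,y)$. Define $\rho(x,x)=0$ and $\rho(x,y)=K-c(x,y)$ for $x\ne y$.

We use the classical theorem on tree metrics [1, 19]. Suppose that a metric on $n$ points satisfies, for all distinct $x,y,z,z'$,

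$$\rho(x,y)+\rho(z,z')\le\max\{\rho(x,z')+\rho(y,z),\ \rho(x,z)+\rho(y,z')\}.\tag{2}$$

Then it is the restriction of the distance in a tree with positive edge lengths and $O(n)$ nodes, which include the given points. The tree can be built in $O(n^3)$ time.

**Lemma 2.** *The function $\rho$ is a metric satisfying* (2).

*Proof.* For distinct nodes, $K/2<\rho\le K$, which gives the triangle inequality.

Let $g$ and $g'$ be optimal integral flows for the demand pairs $\{x,y\}$ and $\{z,z'\}$. The difference $g'-g$ has unit supplies at $x^+,y^+$ and unit demands at $z^+,z'^+$. Its conformal decomposition contains a unit path flow $\chi$ from $x^+$ to one of the demand nodes, say $z^+$. On every arc, $g+\chi$ and $g'-\chi$ lie between $g$ and $g'$. They are therefore feasible for the pairs $\{y,z\}$ and $\{x,z'\}$. Consequently

$$c(x,y)+c(z,z')\ge c(y,z)+c(x,z'),$$

which yields (2). □

Lemma 2 is the rank two case of the known exchange property of minimum cost flows in the theory of valuated matroids [5, 18].

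Let $\mathcal T$ be the tree representing $\rho$. We regard its edges as segments and extend $\rho$ to all of its points. For a walk $W=(x_0,\dots,x_k)$, let $p_i$ be the $l$-length of its first $i$ edges, and define

$$\operatorname{diam}(W)=\max_{i,j}\big(|p_i-p_j|+\rho(x_i,x_j)\big),$$

$$\operatorname{rad}(W)=\min_{\tau\in\mathbb R,\ \theta\in\mathcal T}\ \max_i\big(|p_i-\tau|+\rho(x_i,\theta)\big).$$

For an $s$–$t$ path we have $\operatorname{val}(P)=K-\operatorname{diam}(P)$. Deleting a closed subwalk does not increase the diameter. By Lemma 1, it remains to find an $s$–$t$ walk of minimum diameter in $G-f$.

**Lemma 3.** *Every walk satisfies $\operatorname{diam}(W)=2\operatorname{rad}(W)$, and the radius is attained with $\tau\in[0,p_k]$.*

*Proof.* The triangle inequality gives $\operatorname{diam}(W)\le2\operatorname{rad}(W)$. For the converse, put

$$g^{\pm}(\theta)=\max_i\big(\pm p_i+\rho(x_i,\theta)\big).$$

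Choose $\theta$ minimizing $g^+$, and an index $j$ attaining $g^-(\theta)$. Some index $i$ attaining $g^+(\theta)$ has $\theta$ on the tree path between $x_i$ and $x_j$. Otherwise, all such nodes $x_i$ would lie in the component of $\mathcal T-\theta$ containing $x_j$, and a small move of $\theta$ into that component would decrease $g^+$. Hence

$$g^+(\theta)+g^-(\theta)=p_i-p_j+\rho(x_i,x_j)\le\operatorname{diam}(W).$$

For $\tau=(g^+(\theta)-g^-(\theta))/2$, the maximum in the definition of the radius equals $(g^+(\theta)+g^-(\theta))/2$. Finally, moving $\tau$ to the nearest point of $[0,p_k]$ increases none of the terms. □

The point $\theta$ lies on one of $O(n)$ tree edges. As it moves along that edge, it approaches one class of nodes and recedes from the other. This leads to the following bicriteria problem.

Fix a partition $V=V_1\cup V_2$ and a function $h:V\to\mathbb R$. Give position $i$ of a walk $W=(x_0,\dots,x_k)$ the *value* $p_i+h(x_i)$, and let

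$$R_j(W)=\max\{p_i+h(x_i):x_i\in V_j\},\qquad j=1,2,$$

with $\max\emptyset=-\infty$. The *front* $\mathcal F(v,z)$ is the set of componentwise minimal pairs $(R_1(W),R_2(W))$ over all $v$–$z$ walks in $G-f$. Deleting a closed subwalk increases neither coordinate. So the pair of every walk is componentwise at least some pair in the front.

**Lemma 4.** *Every front has at most $n$ pairs. For fixed $z$, all fronts $\mathcal F(v,z)$, with a representing walk for each pair, can be computed in $O(nm\log n)$ time.*

*Proof.* Call position $i$ *critical* if $x_i\in V_j$ and its value equals $R_j(W)$. Choose one walk for each pair of the front, and mark the node at its first critical position. We show that no node is marked twice.

Suppose that two chosen walks $W$ and $W'$ mark the same node $x$, say $x\in V_1$. Their pairs are incomparable, so we may assume that

$$\varepsilon:=R_1(W')-R_1(W)>0,\qquad R_2(W')<R_2(W).$$

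The marked positions have values $R_1(W)$ and $R_1(W')$. Thus $W$ reaches its marked position by a prefix that is shorter, by exactly $\varepsilon$, than the corresponding prefix of $W'$. Let $Z$ consist of this prefix of $W$ followed by the remainder of $W'$.

On the prefix, the values in $V_1$ are at most $R_1(W)$. The values in $V_2$ are strictly below $R_2(W)$, because none of these positions is critical. On the remainder, every value is $\varepsilon$ less than in $W'$. Hence $R_1(Z)\le R_1(W)$ and $R_2(Z)<R_2(W)$, a contradiction.

To compute the fronts we use label setting [17], growing walks backwards from $z$. Prepending a node $v\in V_j$ along an edge $e$ adds $l_e$ to both coordinates and then replaces coordinate $j$ by its maximum with $h(v)$. This operation is monotone and never decreases a coordinate.

Start with the label of the one-node walk $(z)$, and extract labels from a heap in lexicographic order. Discard a label if it is componentwise at least a permanent label at the same node. Otherwise make it permanent and extend it along all incident edges. The extraction order is lexicographically nondecreasing. So the permanent labels at a node are incomparable, and each test needs only the most recent one.

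A walk that returns to its first node is discarded because of its own suffix, so the procedure terminates. By monotonicity and induction on the number of edges, the pair of every walk is at least a permanent label. The permanent labels are therefore exactly the fronts. There are at most $n$ at each node, which gives $O(nm)$ heap operations. □

**Theorem 1.** *For SHORTEST PATH in an undirected graph with nonnegative interval weights, $\overline\delta_f$ and a configuration attaining it can be computed in $O(n^3m)$ time. In particular, NEC SHORTEST PATH is polynomially solvable in undirected graphs.*

*Proof.* Compute all values $c(x,y)$, using two shortest path augmentations for each, and build $\mathcal T$. Then process each edge $\{\nu,\nu'\}$ of $\mathcal T$ as follows.

Let $V_1$ consist of the nodes of $V$ on the side of $\nu$, let $V_2=V\setminus V_1$, and put $h(x)=\rho(x,\nu)$. If $\theta$ is the point of this edge at distance $\eta$ from $\nu$, then

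$$\rho(x,\theta)=h(x)+\eta\quad(x\in V_1),\qquad \rho(x,\theta)=h(x)-\eta\quad(x\in V_2).$$

Compute the fronts towards $s$ and towards $t$. For each edge $e$ of $G-f$, each ordering $(v,v')$ of its ends, and all pairs $(R_1,R_2)\in\mathcal F(v,s)$ and $(R_1',R_2')\in\mathcal F(v',t)$, evaluate

$$\min_{\substack{0\le\xi\le l_e\\ 0\le\eta\le\rho(\nu,\nu')}}\max\{R_1+\xi+\eta,\ R_2+\xi-\eta,\ R_1'+l_e-\xi+\eta,\ R_2'+l_e-\xi-\eta\}.\tag{3}$$

Let $r^*$ be the smallest value obtained over all tree edges. We claim that $r^*$ is the minimum radius of an $s$–$t$ walk in $G-f$.

Each choice defines an $s$–$t$ walk: the reversed $v$–$s$ walk, then $e$, then the $v'$–$t$ walk. Place $\tau$ on $e$ at distance $\xi$ from $v$, and let $\theta$ correspond to $\eta$. The inner maximum in (3) is then exactly $\max_i(|p_i-\tau|+\rho(x_i,\theta))$. So (3) is at least the radius of this walk.

Conversely, take any $s$–$t$ walk with an optimal center $(\tau,\theta)$ as in Lemma 3. Then $\tau$ lies on an edge $e$ of the walk, and $\theta$ lies on a tree edge. Split the walk at $e$. Its radius is the inner maximum in (3) for the pairs of its two parts and suitable $\xi,\eta$. That expression is monotone in the four labels, so replacing the pairs by smaller or equal pairs from the fronts does not increase it. This proves the claim.

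By Lemmas 1 and 3,

$$\overline\delta_f=\max\{0,\ K-2r^*\}.$$

Deleting closed subwalks from a best walk gives a path $P$, and $w_P^-$ attains $\overline\delta_f$.

There are $O(n)\cdot O(m)\cdot n^2$ linear programs (3), each of constant size. The flows, the tree and the fronts also take $O(n^3m)$ time in total. □

The lower end of the deviation interval behaves differently. The hard instances of possible optimality in [14, Theorem 2] are layered digraphs. Add a large constant to all their bounds and drop the directions. The shortest paths remain the same, so the lower end is strongly NP-hard to compute in undirected graphs.

### 3.2 The shortest path problem in directed graphs

Let $G$ be a digraph and let $f=(a,b)$. It is NP-complete to decide whether some $s$–$t$ path contains a given arc, since this is the two disjoint paths problem [8]. Taking all weights equal to $1$ shows that computing $\overline\delta_f$ is NP-hard. Taking all weights equal to $0$ shows that unrestricted NEC SHORTEST PATH is NP-hard. We now show that cycles of zero weight are the only obstacle to the second problem.

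Assume that $a$ is reachable from $s$ and that $t$ is reachable from $b$, since otherwise $\Phi_f=\emptyset$. Define the *float* of $f$ and its maximum by

$$\sigma_f(w)=d_w(s,a)+w_f+d_w(b,t)-d_w(s,t),\qquad\overline\sigma_f=\max_{w\in\Gamma}\sigma_f(w).$$

We have $0\le\sigma_f\le\delta_f$, with $\sigma_f=\delta_f$ in acyclic digraphs.

Put $\alpha(x)=d_u(x,a)$ and $\beta(x)=u_f+d_u(b,x)$, allowing the value $+\infty$. Every arc $e=(x,y)$ satisfies

$$-\alpha(y)\le-\alpha(x)+u_e,\qquad\beta(y)\le\beta(x)+u_e.\tag{4}$$

We treat $-\alpha$ as a release time and $\beta$ as a deadline. Along a walk $P=(x_0,\dots,x_k)$ in $G-f$ with $x_0=s$ and arcs $e_1,\dots,e_k$, define the times

$$p_0=-\alpha(s),\qquad p_i=\max\{p_{i-1}+l_{e_i},\ -\alpha(x_i)\}.$$

Since $p_{i-1}\ge-\alpha(x_{i-1})$, inequality (4) gives

$$l_{e_i}\le p_i-p_{i-1}\le u_{e_i}.\tag{5}$$

Unrolling the recursion, we obtain

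$$\operatorname{slack}(P):=\min_i\big(\beta(x_i)-p_i\big)=\min_{j\le i}\big(\alpha(x_j)+\beta(x_i)-l(P[x_j,x_i])\big).$$

Fix $D\ge0$. Call a node *reached* if it ends such a walk with slack greater than $D$, and let $p^*(z)$ be the earliest time at which $z$ is reached. The time update is monotone and never decreases the time. Hence Dijkstra's algorithm, in its time-dependent form [6], computes $p^*$ and a tree of paths attaining it. It simply rejects every label at $z$ that is at least $\beta(z)-D$.

**Lemma 5.** *For $D\ge0$, we have $\overline\sigma_f>D$ if and only if $t$ is reached.*

*Proof.* Suppose that $\sigma_f(w)>D$. A shortest path $P$ under $w$ avoids $f$. If $x$ precedes or equals $y$ on $P$, then

$$d_w(s,x)+\alpha(x)+\beta(y)+d_w(y,t)\ge d_w(s,a)+w_f+d_w(b,t)>d_w(s,t)+D.$$

Also $d_w(s,t)=d_w(s,x)+w(P[x,y])+d_w(y,t)$. Therefore $\operatorname{slack}(P)>D$.

Conversely, suppose that $t$ is reached, and let $P$ be the tree path to $t$. Set $w_e=p^*(y)-p^*(x)$ on each arc $e=(x,y)$ of $P$, and $w_e=u_e$ elsewhere. By (5), $w\in\Gamma$.

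Choose $D'>D$ such that $p^*(z)\le\beta(z)-D'$ for all reached nodes $z$. Let $\pi(z)=p^*(z)$ at reached nodes and $\pi(z)=\beta(z)-D'$ at the others. Thus $\pi\le\beta-D'$ everywhere. We claim that

$$\pi(y)\le\pi(x)+w_e\qquad\text{for every arc } e=(x,y)\ne f.\tag{6}$$

On $P$ this is an equality, so let $e\notin P$. If $x$ is not reached, (6) follows from (4). If $x$ is reached, put $q=\max\{p^*(x)+l_e,-\alpha(y)\}$, so that $q\le p^*(x)+u_e$. Either $q<\beta(y)-D$, in which case $y$ is reached and $\pi(y)\le q$, or else $\pi(y)\le\beta(y)-D'<q$. This proves (6).

The function $\pi'=\max\{\pi,-\alpha\}$ also satisfies (6). On $P$ it coincides with $\pi$, and on the other arcs we use (4).

No $s$–$a$ path and no $b$–$t$ path contains $f$. Summing (6) along shortest such paths gives

$$d_w(s,a)\ge\pi'(a)-\pi'(s)\ge-p^*(s),$$

$$d_w(b,t)\ge\pi(t)-\pi(b)\ge p^*(t)-u_f+D'.$$

Finally, $w_f=u_f$ and $d_w(s,t)\le w(P)=p^*(t)-p^*(s)$. Hence $\sigma_f(w)\ge D'>D$. □

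**Theorem 2.** *Let $G$ be a digraph with nonnegative interval weights.*

(i) *If $f$ lies on no directed cycle whose upper bounds are all zero, then its necessary optimality can be decided in $O(m+n\log n)$ time.*

(ii) *The maximal float $\overline\sigma_f$ can be computed in $O(n(m+n\log n))$ time.*

(iii) *If $G$ is acyclic, necessary optimality can be decided in $O(m)$ time, and $\overline\delta_f$ can be computed in $O(nm)$ time.*

*Proof.* (i) We show that $\overline\delta_f=0$ if and only if $\overline\sigma_f=0$. One direction follows from $\sigma_f\le\delta_f$.

Suppose that $\overline\sigma_f=0$. Let $w$ be a configuration with $w_e>0$ whenever $u_e>0$. A shortest $s$–$a$ path, the arc $f$ and a shortest $b$–$t$ path together form a shortest $s$–$t$ walk. If the two paths met, this walk would contain a cycle through $f$ of weight zero, contrary to the assumption. So the walk is a path, and $\delta_f(w)=0$. Such configurations are dense in $\Gamma$, so $\overline\delta_f=0$ by continuity.

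It now suffices to compute $\alpha$ and $\beta$ and to apply Lemma 5 with $D=0$.

(ii) Start with $D=0$. While $t$ is reached, replace $D$ by the slack of the tree path to $t$, which is finite and larger than $D$. By Lemma 5, we always have $D\le\overline\sigma_f$, with equality when the loop stops.

The times $p^*$ cannot decrease as $D$ grows. Thus a node attaining the slack in one round is never reached again, and there are at most $n+1$ rounds.

(iii) Process the nodes in topological order instead of using Dijkstra's algorithm. □

The assumption in (i) always holds for nondegenerate intervals. The fixing rule of [14, Theorem 1] can therefore be applied in full, in polynomial time, to the minmax regret shortest path problem in any digraph with nondegenerate intervals.

### 3.3 The assignment problem and pairs of disjoint paths

In MINIMUM ASSIGNMENT, $\Phi$ consists of the perfect matchings of a bipartite graph. In DISJOINT PAIR, it consists of the unions of two arc-disjoint paths between two given nodes of an acyclic digraph. The second problem shows that Theorem 2 does not extend from one unit of flow to two, unless P = NP.

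**Theorem 3.** *NEC MINIMUM ASSIGNMENT and NEC DISJOINT PAIR are strongly coNP-complete.*

*Proof.* In both problems, $\delta_f(w)$ is computable by minimum cost flows. So both are in coNP.

By [14, Theorem 2], it is strongly NP-complete to decide whether an arc $g$ of an acyclic digraph $H$ with integer intervals is possibly optimal in SHORTEST PATH. We may assume that every node lies on an $s$–$t$ path, that some $s$–$t$ path uses $g$, and that another avoids it.

Let $L_1(w)$ and $L_0(w)$ be the minimum weights of $s$–$t$ paths using and avoiding $g$, respectively. If $g$ is possibly optimal, then $L_0(w)-L_1(w)\ge0$ for some $w$. Otherwise $L_0(w)-L_1(w)\le-1$ at every extreme configuration, by integrality. By Proposition 1, it suffices to construct instances in which

$$\delta_f=\max\{0,\ C(L_0-L_1)+1\}\tag{7}$$

for a constant $C\ge1$. Then $f$ is necessarily optimal exactly when $g$ is not possibly optimal.

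*Assignment.* Double all bounds. Subdivide $g$ by a node $v$, giving one of the two new arcs the interval of $g$ and the other the weight $0$.

Apply the transformation of Hoffman and Markowitz [12], which is also used in [14]. There is a left node $x$ for each $x\ne t$ and a right node $x'$ for each $x\ne s$. Each arc $(x,y)$ becomes an edge $\{x,y'\}$ with the same interval. Each node $x\ne s,t$ yields an edge $\{x,x'\}$ of weight $0$, except that $f=\{v,v'\}$ has weight $1$.

Since $H$ is acyclic, perfect matchings correspond to $s$–$t$ paths, with $\{x,x'\}$ chosen exactly for the nodes off the path. The best matchings with and without $f$ have weights $2L_0+1$ and $2L_1$. This gives (7) with $C=2$.

*Disjoint pair.* Let $M=4u(H)+4$, and multiply all bounds by $4$. Let $S$ be the set of nodes preceding the head of $g$ in a topological order. Add $2$ to both bounds of every arc that leaves $S$, except $g$. Every $s$–$t$ path leaves $S$ once, so the best paths using and avoiding $g$ now have weights $4L_1$ and $4L_0+2$.

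Subdivide $g$ by two consecutive nodes $g_1,g_2$. The first of the three arcs keeps the interval of $g$, and the other two have weight $0$. Add new terminals $s_0,t_0$ and these arcs:

- $(s_0,s)$ and $(t,t_0)$, of weight $0$;
- $(s_0,g_1)$ and $f=(g_2,t_0)$, of weight $M$;
- $(s_0,t_0)$, of weight $2M+1$.

A pair that avoids $(s_0,t_0)$ must consist of the path $s_0,g_1,g_2,t_0$ and a path through $H$ avoiding $g$. The best such pair has weight $2M+4L_0+2$.

A pair that uses $(s_0,t_0)$ and an arc of weight $M$ costs more than $3M$, so it affects neither minimum in $\delta_f$. The remaining pairs avoid $f$, and the best of them has weight $2M+1+\min\{4L_1,4L_0+2\}$. This gives (7) with $C=4$. □

### 3.4 The minimum s–t cut problem

A cut is specified by its sink side $T$, where $t\in T$ and $s\notin T$. It consists of the arcs entering $T$ or, in an undirected graph, of the edges with exactly one end in $T$.

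**Theorem 4.** *NEC MINIMUM S-T CUT is strongly coNP-complete, both in acyclic digraphs and in undirected graphs.*

*Proof.* The value $\delta_f(w)$ is obtained from at most three minimum cut computations, so the problem is in coNP.

We reduce from the NP-complete problem EXACT COVER BY 3-SETS [9]. Given a set $Y$ with $|Y|=3k$ and a family $X$ of $N$ triples in $Y$, it asks whether $k$ of the triples cover $Y$. Take the node set $\{s,v,t\}\cup X\cup Y$ and the following arcs or edges.

| Arc or edge | Directed weight | Undirected weight |
|---|---|---|
| $(s,v)$ | $k$ | $2k$ |
| $f=(v,t)$ | $1$ | $N+2$ |
| $(s,x)$, $x\in X$ | $2$ | $5$ |
| $(v,x)$, $x\in X$ | $1$ | $1$ |
| $(x,y)$, $y\in x$ | $w_{xy}\in[0,1]$ | $2w_{xy}\in[0,2]$ |
| $(y,t)$, $y\in Y$ | $1$ | $2$ |

For a sink side $T$, write $X_T=X\cap T$, $Y_T=Y\cap T$ and $r=|X_T|$. For $X'\subseteq X$ and $Y'\subseteq Y$, let $w(X',Y')$ be the sum of the values $w_{xy}$ between them. Put

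$$F_\kappa(T)=w(X\setminus X_T,Y_T)+\kappa\,w(X_T,Y\setminus Y_T)+|Y\setminus Y_T|+\begin{cases}k+2r,&v\in T,\\ 1+3r,&v\notin T.\end{cases}$$

The directed cut has weight $F_0(T)$, and the undirected cut has weight $N+2F_1(T)$. In both cases it contains $f$ exactly when $v\notin T$. The following argument applies to both values of $\kappa$.

Suppose that $X^*$ is an exact cover. Set $w_{xy}=1$ for $x\in X^*$ and $w_{xy}=0$ otherwise. Then $F_\kappa(\{t,v\}\cup X^*\cup Y)=3k$.

Now let $v\notin T$. A triple of $X^*$ that belongs to $T$ contributes $3$ through the term $3r$. For a triple $x\in X^*$ outside $T$, each $y\in x$ contributes $1$, through $w_{xy}$ if $y\in T$ and through $|Y\setminus Y_T|$ otherwise. The triples of $X^*$ are disjoint, so $F_\kappa(T)\ge3k+1$. Thus $f$ is not necessarily optimal.

Suppose next that there is no exact cover. Fix any configuration and any $T$ containing $v$. We find a sink side without $v$ whose cut is no heavier.

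If $r\le k-1$, remove $v$ from $T$. This changes $F_\kappa$ by $1+r-k\le0$.

If $r\ge k$, let $Z\subseteq Y$ be the union of the triples in $X_T$, and let $T'=T\setminus(\{v\}\cup X_T\cup Z)$. No triple of $X_T$ meets $Y_T\setminus Z$, so

$$F_\kappa(T')=1+w(X\setminus X_T,\,Y_T\setminus Z)+|Y\setminus Y_T|+|Y_T\cap Z|.$$

Consequently

$$F_\kappa(T')-F_\kappa(T)\le1+|Z|-k-2r.$$

If $r=k$, then $|Z|\le3k-1$, because there is no exact cover. If $r>k$, we use $|Z|\le3k$. In both cases the right side is at most $0$.

Hence some minimum cut contains $f$ under every configuration. □

Theorems 3 and 4 concern the test $\overline\delta_f=0$. Unless P = NP, no polynomial algorithm can therefore approximate $\overline\delta_f$ within any finite factor for these problems.

Possible optimality of an arc in a cut is hard even in planar digraphs [14, Theorem 5]. For necessary optimality, planar duality gives a positive result.

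**Corollary 1.** *NEC MINIMUM S-T CUT is polynomially solvable in planar graphs and digraphs with $s$ and $t$ on a common face, provided that $u_f>0$.*

*Proof.* For all nonnegative weights, the minimum cut weight equals the distance between the two terminals of the planar dual [11]. In the directed case, each dual arc is accompanied by a reverse arc of weight $0$. Let $f^*$ be the dual of $f$.

When $w_f>0$, an element is optimal exactly when every small decrease of its weight lowers the optimal value. So $f$ is optimal if and only if $f^*$ is. Configurations with $w_f>0$ are dense in $\Gamma$, so $f$ is necessarily optimal if and only if $f^*$ is. Apply Theorem 1 or Theorem 2(i). The assumption of the latter holds because $u_f>0$. □

## 4 Fuzzy combinatorial optimization problem

Let the weights be fuzzy intervals with nonnegative bounded supports and $\lambda$-cuts $[l_e^\lambda,u_e^\lambda]$, $\lambda\in[0,1]$. Let $\overline\delta_f^\lambda$ be the maximal deviation for these cuts. It is nonincreasing in $\lambda$. As shown in [14], the degree of necessity that $f$ is optimal is

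$$\mathrm N(f\text{ is optimal})=1-\lambda^*,\qquad\lambda^*=\inf\{\lambda:\overline\delta_f^\lambda=0\},$$

and it is $0$ if $\overline\delta_f^1>0$. Binary search approximates this degree whenever the interval problem is tractable. For trapezoidal weights, whose bounds are affine in $\lambda$, it can be found exactly.

**Corollary 2.** *For trapezoidal fuzzy weights with rational data, $\mathrm N(f\text{ is optimal})$ in SHORTEST PATH can be computed exactly in polynomial time in undirected graphs. The same holds in digraphs, provided that $f$ lies on no cycle all of whose arcs have $u_e^1=0$.*

*Proof.* Theorem 1 or Theorem 2(i) decides whether $\overline\delta_f^\lambda=0$ for any given rational $\lambda$. First test $\lambda=0$ and $\lambda=1$. We may then assume that $0<\lambda^*\le1$.

Scale the data so that all slopes of the bounds are integers, of absolute value at most $C$. By (1), $\overline\delta_f^\lambda$ is continuous and piecewise affine, with integer slopes of absolute value at most $mC$. Scaling also the constant terms to integers, we see that $\lambda^*$ is the root of one such piece with nonzero slope. It is thus a fraction with denominator at most $mC$.

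Two distinct fractions of this kind differ by at least $(mC)^{-2}$. So $O(\log(mC))$ steps of binary search, followed by rounding with continued fractions, determine $\lambda^*$. □

Closed intervals are special fuzzy intervals. Computing the degree of necessary optimality is therefore NP-hard for the problems of Theorems 3 and 4.

## 5 Conclusions

We have answered the three questions on necessary optimality left open in [14]. For a single path, the problem is polynomially solvable in all undirected graphs, and in digraphs when the given arc lies on no cycle with zero upper bounds. For assignments, cuts and pairs of arc-disjoint paths, it is strongly coNP-complete. In undirected graphs the maximal deviation of an edge is itself computable in strongly polynomial time, although the minimal deviation is strongly NP-hard.

Two finer questions remain. For the maximal deviation in general digraphs, and for necessary optimality in the presence of zero cycles, we have shown NP-hardness but have not located the problems in the polynomial hierarchy. We also do not know whether Corollary 1 extends to planar graphs whose terminals share no face.
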